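# Optimal compressions of high dimensional data preserving $k$-way inner products

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-way inner product of $k$ vectors is the sum of their coordinatewise products. For binary vectors it is the size of a common intersection. Kulkarni and Pratap proposed compressing vectors so that this quantity is preserved. We determine the optimal length of such a compression for $n$ vectors and additive error $\epsilon$.

For Euclidean unit vectors, a single random map into $O(\epsilon^{-2}\log n)$ dimensions preserves the $k$-way inner products of **all orders $k\ge2$ at once**, with an absolute constant. This length is already necessary for $k=2$.

For unit vectors of $\ell_p$, compression is possible exactly when $p\le k$, and we prove matching bounds for every $k\ge3$ and $2\le p\le k$. For odd $k$ the optimal length is $\Theta(\epsilon^{-p}\log n)$. For even $k$ there are transitions at $p=k/2$ and $p=k-1$, and at $p=k$ the length becomes $e^{\Theta(1/\sqrt\epsilon)}\log n$. Our schemes are oblivious to the data, while our lower bounds hold for arbitrary maps.

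## 1 Introduction

Many computations on large datasets compare several objects at a time. Examples are the number of documents containing $k$ given words, a joint moment of $k$ variables, and the size of a join of $k$ tables on a common key. Each is a *$k$-way inner product*
$$\langle x_1\cdots x_k\rangle=\sum_{j=1}^d x_1[j]\cdots x_k[j].$$
Kulkarni and Pratap [15] proposed replacing each vector by a short one, so that the $k$-way inner product of the short vectors approximates that of the originals. They expected that their compression length could be improved. This paper finds the optimal length.

**Definition 1.** An *$\epsilon$-compression of order $k$* of $X\subset\mathbb R^d$ is a map $f:X\to\mathbb R^N$ such that
$$|\langle f(x_1)\cdots f(x_k)\rangle-\langle x_1\cdots x_k\rangle|\le\epsilon$$
for all $x_1,\dots,x_k\in X$, repetitions allowed. Let $N_{k,p}(n,\epsilon)$ be the least $N$ that suffices for every $d$ and every set of at most $n$ points in the unit ball of $\ell_p^d$. A random map is *oblivious* if its distribution does not depend on $X$.

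### 1.1 Examples of compressions for inner products

- **Two vectors.** The Johnson–Lindenstrauss (JL) lemma [13] gives $N_{2,2}=O(\epsilon^{-2}\log n)$. Larsen and Nelson [16] proved this optimal unless $\epsilon$ is very small. See Jain [12] for the full range.
- **Several vectors.** Random linear sketches estimate a $k$-way inner product with error proportional to the product of the Euclidean norms [7, 9]. Heddes et al. [10] obtain polynomial dependence on $k$.
- **Sets.** Minwise hashing estimates the size of a common intersection [17, 21].
- **Tensors.** For Euclidean unit vectors, the tensor of all $k$-way inner products has an entrywise approximation of tensor-train rank $O_k(\epsilon^{-2}\log n)$ [4].

### 1.2 Our focus: the right norm for higher orders

After rescaling, a compression of the unit ball of $\ell_p$ has error $\epsilon\prod_i\|x_i\|_p$. A larger $p$ therefore gives a stronger guarantee. For sets of size $\psi$, the Euclidean error $\epsilon\psi^{k/2}$ soon exceeds the largest possible intersection. The choice $p=k$ gives error $\epsilon\psi$, the scale of Hölder's inequality.

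One cannot go beyond $p=k$. Take $n$ disjointly supported vectors, each with $t$ entries equal to $(2n\epsilon/t)^{1/k}$. For $p>k$ and large $t$, they lie in the unit ball of $\ell_p$. After any $\epsilon$-compression, the matrix $\langle f(x_i)f(x_j)\cdots f(x_j)\rangle$ is strictly diagonally dominant and has rank at most $N$. Hence $N\ge n$.

### 1.3 Shortcomings of earlier schemes

The scheme of [15] is CountSketch [5]: coordinates receive random signs and are added into random buckets. Its stated guarantee concerns one tuple and constant probability. For odd $k$ that guarantee ([15, Theorem 4]) fails, since for $x_1=\dots=x_k=e_1$ the compressed product is a uniformly random sign.

The sketches of [7, 9, 10] reach high probability by taking medians, so the estimate is no longer a $k$-way inner product. They are built for a given $k$, their length grows with $k$, and their guarantee is Euclidean.

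### 1.4 Our contribution

#### 1.4.1 For Euclidean data

Our first scheme also adds coordinates into buckets. It uses no signs. It subtracts the mean of the buckets and then clips the result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $n\ge2$, $d$ and $0<\epsilon<1$, there are an integer $s$ and an oblivious map $f$ from the unit ball of $\ell_2^d$ to $[-1,1]^N$, with $N\le C\epsilon^{-2}\log n$, such that every $n$-point set $X$ in the ball satisfies, with probability at least $1-1/n$,*
$$\Big|\frac1s\langle f(x_1)\cdots f(x_k)\rangle-\langle x_1\cdots x_k\rangle\Big|\le\epsilon\qquad\text{for all }k\ge2\text{ and all }x_1,\dots,x_k\in X.$$

Thus $s^{-1/k}f$ is an $\epsilon$-compression of order $k$ for every $k$.

#### 1.4.2 For data bounded in $\ell_p$

**Theorem 2.** *Fix an integer $k\ge3$ and a real $p\in[2,k]$. There are $\epsilon_0,C>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-C}$, with $n\ge e^{C/\sqrt\epsilon}$ in the last row. All constants depend only on $k$ and $p$.*

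| Order and norm | $N_{k,p}(n,\epsilon)$ |
|---|---|
| $k$ odd, or $p\le k/2$ | $\Theta(\epsilon^{-p}\log n)$ |
| $k$ even, $k/2<p\le k-1$ | $\Theta\big(\epsilon^{-k(p-1)/(k-2)}\log n/\log(1/\epsilon)\big)$ |
| $k$ even, $k-1\le p<k$ | $\Theta\big(\epsilon^{-k/(k-p)}\log n/\log(1/\epsilon)\big)$ |
| $k$ even, $p=k$ | $e^{\Theta(1/\sqrt\epsilon)}\log n$ |

*The upper bounds hold for all $n\ge2$. They are attained by oblivious maps with probability at least $1-1/n$.*

**Remark 1.** If compressed vectors may be complex, with no conjugation in the product, the first row holds for every $k$ and $2\le p\le k$. The extra cost for even $k$ comes from the positivity of even powers of real numbers.

**Remark 2.** The scheme for the last row also works for distances. For every real $p\ge2$, it maps $n$ points of the unit ball of $\ell_p$ into $e^{O(1/\sqrt\epsilon)}\log n$ dimensions and preserves all values $\|x-y\|_p^p$ up to $\epsilon$ (Lemma 9).

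### 1.5 Comparison with previous work

To our knowledge, no matching bounds on $N_{k,p}$ were known for any $k\ge3$, and no compression of JL length was known to preserve all orders. The rate $\epsilon^{-p}$ appears in the one-way communication complexity of the pairing between $\ell_p$ and its dual [1], where the decoder is arbitrary.

Eskenazis [8] obtained additive dimension reduction in $\ell_p$ under an incompressibility assumption, and asked about the whole unit ball. Bartal and Gottlieb [2] give bounded-range embeddings for $p\le2$. Dimension $n^{o(1)}$ follows from [20]. Remark 2 gives logarithmic dimension, which for $p>2$ is impossible with multiplicative error [19].

Our proofs use several earlier ideas.

- Independent blocks of buckets come from Kane and Nelson [14]. Sparse $0$–$1$ projections have been studied for Euclidean distance [18].
- Section 4 combines correlated signs [7, 9], subsampling by magnitude [11] and coordinated sampling [6].
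- The window in Section 5.2 spreads mass over logarithmic scales, as in embezzlement [23].
- Lemma 10 adapts the encoding argument of [16]. Lemma 13 is in the spirit of Regev's recursive entropy argument for $\ell_1$ [22].

### Potential applications

An algorithm that uses its input only through $k$-way inner products can be run unchanged on the compressed vectors. For co-occurrence counts, the case $p=k$ gives error $\epsilon$ times the geometric mean of the set sizes. Theorem 1 also approximates the tensor of $k$-way inner products by a sum of $O(\epsilon^{-2}\log n)$ symmetric rank-one tensors, whatever its order.

### Organization of the paper

Section 2 collects the tools. Section 3 proves Theorem 1. Sections 4 and 5 give the schemes for odd and even orders. Section 6 proves the lower bounds and completes Theorem 2. Section 7 lists open questions.

## 2 Background

| Notation | Meaning |
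|---|---|
| $N$ | compression length |
| $B$, $s$ | buckets in a block, number of independent blocks |
| $x[j]$, $x^r$ | $j$-th coordinate, coordinatewise power |
| $e_j$, $\mathbf 1_S$ | basis vector, indicator vector of $S$ |
| $[d]$, $t_+$ | $\{1,\dots,d\}$, $\max\{t,0\}$ |

Constants are absolute in Section 3. In Sections 4–6 they depend on $k$ and $p$, and $\epsilon$ is small. For the upper bounds it suffices to obtain error $O(\epsilon)$ and then rescale $\epsilon$.

### 2.1 Probability background

The next two facts can be found in [3].

**Fact 1 (Bennett).** Let $|W-\mathbb EW|\le b$ and $\operatorname{Var}W\le v$. The average of $s$ independent copies of $W$ differs from $\mathbb EW$ by more than $t$ with probability at most
$$2\exp\Big(-\frac{st}{2b}\ln\Big(1+\frac{bt}{v}\Big)\Big).$$
This is at most $\zeta$ when $s\ge2(v/t^2+b/t)\ln(2/\zeta)$.

**Fact 2 (Efron–Stein).** A function $Z$ of independent variables satisfies $\operatorname{Var}Z\le\sum_j\mathbb E\operatorname{Var}_jZ$. Here $\operatorname{Var}_j$ is the variance in the $j$-th variable with the others fixed.

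**Lemma 1.** *Suppose that changing the $j$-th of these variables changes $Z$ by at most $c_j$, and that $\sum_jc_j^2\le R^2$. Then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{4\lambda^2\operatorname{Var}Z}$ for $|\lambda|\le1/(2R)$.*

*Proof.* Let $\Delta_j$ be the Doob martingale differences of $Z$, and let $W$ be the sum of their conditional variances. Then $|2\lambda\Delta_j|\le1$, $W\le R^2$ and $\mathbb EW=\operatorname{Var}Z$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbb Ee^{2\lambda(Z-\mathbb EZ)-4\lambda^2W}\le1$. By Cauchy–Schwarz and $4\lambda^2W\le1$,
$$\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le(\mathbb Ee^{4\lambda^2W})^{1/2}\le(1+8\lambda^2\mathbb EW)^{1/2}.\qquad\square$$

### 2.2 Packing

**Fact 3 (volume bound).** In an $r$-dimensional normed space, a set of points with norms at most $R$ and mutual distances at least $\Delta$ has at most $(1+2R/\Delta)^r$ elements.

## 3 A compression scheme for all orders at once

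Put $\theta=7/8$. Fix a smooth function $\phi:\mathbb R\to[-\theta,\theta]$ with compactly supported derivative and $\phi(t)=t$ for $|t|\le3/4$.

Call a coordinate $j$ *dominant* for $x$ if $|x[j]|>3/4$. A vector in the Euclidean unit ball has at most one. Let $x^\circ$ be $x$ with its dominant coordinate, if any, set to zero.

**Definition 2 (Centered Compression Scheme).** Let $B\ge4$ and $q=1/B$. For a uniformly random $h:[d]\to[B]$, put
$$Y_b(z)=\sum_j\big(\mathbf 1[h(j)=b]-q\big)z[j].$$
If $x$ has a dominant coordinate $j$ with $h(j)=b$, let $g(x)[b]=x[j]$. Otherwise let $g(x)[b]=\phi(Y_b(x^\circ))$. The map $f$ concatenates $s=\lceil B\ln(8n^2)\rceil$ independent copies of $g$.

**Some intuition.** The variable $\mathbf 1[h(j)=b]-q$ has mean zero, like a random sign, but each fixed higher moment is close to $q$. Clipping makes long products exponentially small, which pays for a union bound over $n^k$ tuples. Entries near $\pm1$ cannot be clipped, so they are copied.

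The next lemma analyses one block. In it, $|\cdot|$ is the maximum norm on $\mathbb R^m$.

**Lemma 2.** *Let $F\in C^4(\mathbb R^m)$ satisfy $F(0)=0$, $\nabla F(0)=0$ and*
$$|D^rF(y)[u_1,\dots,u_r]|\le K|u_1|\cdots|u_r|\qquad(1\le r\le4,\ y\in\mathbb R^m).$$
*Let $\|z_i\|_2\le1$ for $i\le m$, put $v_j=(z_1[j],\dots,z_m[j])$, and let*
$$Z=\sum_bF\big(Y_b(z_1),\dots,Y_b(z_m)\big)-\sum_jF(v_j).$$
*Then $\mathbb E\exp\big(\pm Z/(4Km^2)\big)\le e^q$.*

*Proof.* Note that $\sum_j|v_j|^2\le m$. Define $\Delta(y,w)=F(y+w)-F(y)-F(w)$. The bound on $D^2F$ gives $|\Delta(y,w)|\le K|y||w|$. For independent centered random vectors $y,w$ we claim that
$$|\mathbb E\Delta(y,w)|\le\tfrac K4\,\mathbb E|y|^2\,\mathbb E|w|^2.\tag{1}$$
Indeed, the function
$$H(y)=\mathbb E_w[F(y+w)-F(y)]=\mathbb E_w\int_0^1(1-t)D^2F(y+tw)[w,w]\,dt$$
has second derivative bounded by $\frac K2\mathbb E|w|^2$, and $\mathbb E\Delta=\mathbb EH(y)-H(0)$. Taylor's formula for $H$ gives (1).

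*Expectation.* Fix $b$. Put $\xi_j=\mathbf 1[h(j)=b]-q$ and $S_j=\sum_{i\le j}\xi_iv_i$, so that $\mathbb E|S_j|^2\le mq$. We have
$$F(S_d)=\sum_j\big[F(\xi_jv_j)+\Delta(S_{j-1},\xi_jv_j)\big].$$
By (1), the $\Delta$ terms have total expectation at most $Km^2q^2/4$ in absolute value. Also
$$\mathbb EF(\xi_jv_j)=qF((1-q)v_j)+(1-q)F(-qv_j).$$
Since $\nabla F(0)=0$, this is within $\frac32Kq^2|v_j|^2$ of $qF(v_j)$. Summing over $j$ and the $B$ buckets gives $|\mathbb EZ|\le2Km^2q$.

*Variance.* Fix all values of $h$ except $h(j)$, and put
$$y_b=\sum_{i\ne j}(\mathbf 1[h(i)=b]-q)v_i-qv_j.$$
Up to a term independent of $h(j)$, the variable $Z$ equals
$$F(y_{h(j)}+v_j)-F(y_{h(j)})=F(v_j)+\Delta(y_{h(j)},v_j).$$
So changing $h(j)$ changes $Z$ by at most $2K|v_j|$. Since $\mathbb E|y_b|^2\le mq$, Fact 2 gives
$$\operatorname{Var}Z\le\sum_jK^2|v_j|^2mq\le K^2m^2q.$$

Apply Lemma 1 with $R=2K\sqrt m$ and $\lambda=\pm1/(4Km^2)$. It gives $\mathbb Ee^{\lambda Z}\le e^{q/2+q/4}$. $\square$

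Fix $X$. A *factor* is a function of the bucket $b$ of one of two kinds:

- $\phi(Y_b(x^\circ))$ with $x\in X$, which *represents* $x^\circ$;
- $\mathbf 1[h(j)=b]$ with $j$ dominant for some member of $X$, which represents $e_j$.

**Lemma 3.** *There is $\eta=O(q)$ such that the following holds with probability at least $1-1/n$. Take any $m\ge2$ factors, at most two of the second kind, representing $z_1,\dots,z_m$. Their product, summed over buckets and averaged over blocks, is within $\eta/m$ of $\langle z_1\cdots z_m\rangle$.*

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes below $1/4$ and equals $1$ above $3/4$. Then $\mathbf 1[h(j)=b]=\chi(Y_b(e_j))$.

Let $F$ be the corresponding product of copies of $\phi$ and $\chi$, one for each variable. Then $F(0)=0$, $\nabla F(0)=0$ and $\sum_jF(v_j)=\langle z_1\cdots z_m\rangle$. A derivative of order at most four has at most $m^4$ terms, each containing at least $m-6$ undifferentiated copies of $\phi$. So Lemma 2 applies with $K=O(m^4\theta^m)$.

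By Markov's inequality, the error of the average exceeds $4Km^2(m+1)q$ with probability at most $2e^{-sqm}\le2(8n^2)^{-m}$. This threshold is $O(q/m)$, because $\theta<1$. There are at most $(2n)^m$ choices of factors, and $\sum_{m\ge2}2(4n)^{-m}\le1/n$. $\square$

**Proof of Theorem 1.** Assume the event of Lemma 3, and fix $x_1,\dots,x_k\in X$. Let $J$ be the set of their dominant coordinates, and let $r=|J|$. For $j\in J$, let $I_j$ be the set of $i$ for which $j$ is dominant for $x_i$, and put $P_j=\prod_{i\in I_j}x_i[j]$. The sets $I_j$ are disjoint and nonempty, $|P_j|\le1$, and
$$\langle x_1\cdots x_k\rangle=\langle x_1^\circ\cdots x_k^\circ\rangle+\sum_{j\in J}P_j\prod_{i\notin I_j}x_i^\circ[j].$$

Write $a_i[b]=\phi(Y_b(x_i^\circ))$. In each block define
$$\widetilde Z=\sum_b\prod_ia_i[b]+\sum_{j\in J}\Big(P_j\prod_{i\notin I_j}a_i[h(j)]-\prod_ia_i[h(j)]\Big).$$
Evaluating a product at $h(j)$ is the same as including the factor $\mathbf 1[h(j)=b]$ and summing over $b$. With this factor included, each product in the parentheses has at least $r$ factors. By Lemma 3, its average has error at most $\eta/r$. (An empty product is exact.) Since $\prod_ix_i^\circ[j]=0$ for $j\in J$, the average of $\widetilde Z$ is within $3\eta$ of $\langle x_1\cdots x_k\rangle$.

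It remains to compare $\widetilde Z$ with $\langle g(x_1)\cdots g(x_k)\rangle$. A bucket containing at most one member of $J$ contributes equally to both.

Suppose a bucket contains $t\ge2$ members of $J$. Its true contribution is at most $\theta^{r-t}$ in absolute value. Its contribution to $\widetilde Z$ consists of $2t+1$ products, each at most $\theta^{r-1}$. Since $r/t\le r-t+1$, the difference is
$$O(\theta^{r-t})=O\big(t(t-1)/r^2\big).$$
The difference in a block is therefore $O(r^{-2})$ times the number of colliding pairs in $J$. By Lemma 3 with two factors of the second kind, each pair collides in at most an $\eta/2$ fraction of the blocks. So the average difference is $O(\eta)$.

The total error is $O(1/B)$, uniformly in $k$. Taking $B=O(1/\epsilon)$ gives $N=sB=O(\epsilon^{-2}\log n)$. $\square$

## 4 A compression scheme for odd orders

Theorem 1 covers $p=2$, so let $2<p\le k$. We first allow a different map for each of the $k$ arguments. Parity matters only when these maps are merged.

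A nonzero entry $t$ has *level* $\ell\ge0$ if $2^{-\ell-1}<|t|\le2^{-\ell}$. Let $x^{(\ell)}$ keep only the entries of level $\ell$. If $\|x\|_p\le1$, then
$$\sum_\ell2^{-p\ell}|\operatorname{supp}x^{(\ell)}|\le2^p.\tag{2}$$
A *pattern* is a vector $a\in\mathbb Z_{\ge0}^k$ with $\min_ia_i=0$. Write $|a|=\sum_ia_i$, $M=\max_ia_i$ and $R=|a|-M$. Then
$$\langle x_1\cdots x_k\rangle=\sum_aT_a,\qquad T_a=\sum_{\ell\ge0}\big\langle x_1^{(\ell+a_1)}\cdots x_k^{(\ell+a_k)}\big\rangle.$$

**Some intuition.** For a fixed pattern we sample so that a vector with $a_i=0$ keeps $O(1)$ entries. The others keep $O(2^{pM})$ entries and need that many buckets. In return, $T_a$ is only $O(2^{-|a|})$, so a crude estimate of it is enough.

**Lemma 4.** *For every pattern $a$, $\alpha>0$ and $\zeta<1/2$, there are oblivious maps $F_1,\dots,F_k$ into dimension $O(2^{pM}\alpha^{-2}\log(1/\zeta))$ such that each fixed tuple in the unit ball of $\ell_p^d$ satisfies*
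$$|\langle F_1(x_1)\cdots F_k(x_k)\rangle-T_a|\le\alpha2^{-|a|}$$
*with probability at least $1-\zeta$.*

*Proof.* By symmetry let $a_1=0$. By (2), $|T_a|\le2^{p-|a|}$. So if $\alpha\ge2^p$, no coordinates are needed. Assume $\alpha<2^p$.

*One block.* For each item $\omega=(j,\ell)$ put
$$u_i(\omega)=2^{a_i+p\ell/k}\,x_i^{(\ell+a_i)}[j]\in[-1,1].$$
Independently for each item, do the following:

1. Select it with probability $2^{-p\ell}$.
2. Place it in a uniform bucket among $B=\lceil2^{pM}\rceil$.
3. Draw signs $\sigma_1(\omega),\dots,\sigma_k(\omega)$ uniformly, subject to their product being $1$.

Let $G_i[b]$ be the sum of $\sigma_i(\omega)u_i(\omega)$ over the selected items in bucket $b$, and let $Z=\langle G_1\cdots G_k\rangle$. Any $k-1$ signs of one item are independent. So only terms that use the same item $k$ times survive in expectation, and
$$\mathbb EZ=\sum_\omega2^{-p\ell}\prod_iu_i(\omega)=2^{|a|}T_a.$$

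*Tails.* Let $S_1$ count the selected items with $u_1\ne0$. Let $S$ count the selected items with some $u_i\ne0$ that lie in the buckets of those $S_1$ items. Then $\sum_b\prod_i|G_i[b]|\le S^k$.

By (2), $\mathbb ES_1\le2^p$, and the expected number of selected items with $u_i\ne0$ is at most $2^pB$. Condition on the choices for all items with $u_1\ne0$. Then $S-S_1$ is a sum of independent indicators with mean at most $k2^pS_1$. Every sum $W$ of independent indicators satisfies $\mathbb Ee^{tW}\le\exp((e^t-1)\mathbb EW)$. Applying this to $S-S_1$ and then to $S_1$ gives $\mathbb Ee^S=O(1)$.

*Truncation.* Replace $G_1$ by zero if $S_1>\tau$, and clip the entries of the other $G_i$ to $[-\tau,\tau]$. The modified $G_i$ still depends only on $x_i$ and the random choices. The new product $Z'$ satisfies $|Z'|\le\min\{\tau,S\}^k$, and it equals $Z$ when $S\le\tau$. Thus
$$\mathbb EZ'^2=O(1),\qquad|\mathbb EZ'-\mathbb EZ|=O(e^{-\tau/2}).$$

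Take $\tau=2\ln(C/\alpha)$ with $C$ large, so that the bias is at most $\alpha/2$. Since $\tau^k=O(1/\alpha)$, Fact 1 shows that averaging $O(\alpha^{-2}\log(1/\zeta))$ blocks gives total error at most $\alpha$. Concatenate the blocks and rescale the first map. $\square$

**Lemma 5.** *For $2<p\le k$ there is an oblivious $\epsilon$-compression of length $O(\epsilon^{-p}\log n)$ that succeeds with probability at least $1-1/n$. Its coordinates are real if $k$ is odd, and complex otherwise.*

*Proof.* Let $A=\lceil\log_2(k/\epsilon)\rceil$. A coordinate $j$ whose levels form a pattern with $M>A$ contributes at most $2^{-A}\max_i|x_i[j]|^k$. All such patterns together contribute at most $k2^{-A}\le\epsilon$, and we discard them.

For the remaining patterns put $\gamma=(p-2)/4$ and
$$w_a=c\,2^{-R/2-\gamma(A-M)}.$$
At most $k(R+1)^{k-1}$ patterns have given values of $M$ and $R$. So a small constant $c$ makes $\sum_aw_a\le1$.

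Apply Lemma 4 with $\alpha=\epsilon w_a2^{|a|}$ and $\zeta=w_an^{-k-1}$, and concatenate over $a$. With probability at least $1-1/n$, the resulting maps $F_1,\dots,F_k$ have error at most $2\epsilon$ on all ordered tuples from $X$. Up to a constant, their length is
$$\epsilon^{-2}\sum_a2^{(p-2)M-2R}w_a^{-2}\log\frac n{w_a}=O\Big(\epsilon^{-2}2^{(p-2)A}\sum_a2^{-R-2\gamma(A-M)}\log\frac n{w_a}\Big)=O(\epsilon^{-p}\log n).$$

Finally we polarize. For $\sigma\in\{\pm1\}^k$ choose $c_\sigma$ with $c_\sigma^k=\sigma_1\cdots\sigma_k/(2^kk!)$. This number can be real when $k$ is odd. Let $f(x)$ concatenate the $2^k$ vectors $c_\sigma\sum_i\sigma_iF_i(x)$. Summing over $\sigma$ removes every term in which some $F_i$ is missing, so
$$\langle f(x_1)\cdots f(x_k)\rangle=\frac1{k!}\sum_\pi\langle F_{\pi(1)}(x_1)\cdots F_{\pi(k)}(x_k)\rangle,$$
where $\pi$ runs over permutations. Each inner product on the right is within $2\epsilon$ of $\langle x_1\cdots x_k\rangle$. $\square$

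## 5 Compression schemes for even orders

### 5.1 The case $p<k$

Let $k\ge4$ be even. The scheme of [15] becomes optimal once we remove small entries, discard blocks of large norm, and repeat. Put
$$\lambda=\max\Big\{1,\frac1{k-p}\Big\},\quad\rho=\lambda(p-2),\quad\beta=\max\Big\{\rho+1,\frac{k\rho+2}{k-2}\Big\},\quad\kappa=\min\{1,\beta-\rho-1\}.$$
Substitution gives
$$\beta+1=\begin{cases}p&2\le p\le k/2,\\ k(p-1)/(k-2)&k/2\le p\le k-1,\\ k/(k-p)&k-1\le p<k.\end{cases}\tag{3}$$
In each range $\beta\le\lambda p$. Also $\kappa\ge0$, with $\kappa>0$ exactly when $p>k/2$.

**Definition 3 (Thresholded Compression Scheme).** Let $\delta=\epsilon^\lambda$ and $B=\lceil\epsilon^{-\beta}\rceil$. Obtain $\bar x$ from $x$ by zeroing the entries of absolute value at most $\delta$. For independent uniform buckets $h(j)\in[B]$ and signs $\sigma_j$, put
$$(Sz)[b]=\sum_{h(j)=b}\sigma_jz[j].$$
Let $g(x)=S\bar x$ if $\|S\bar x\|_k^k\le2$, and $g(x)=0$ otherwise. The map $f$ is $s^{-1/k}$ times the concatenation of $s$ independent copies of $g$.

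**Lemma 6.** *Let $\|x_i\|_p\le1$, $T=\langle\bar x_1\cdots\bar x_k\rangle$ and $Z=\langle S\bar x_1\cdots S\bar x_k\rangle$. Then $|\mathbb EZ-T|=O(\epsilon)$ and $\mathbb E(Z-T)^2=O(\epsilon^{1+\kappa})$.*

*Proof.* Since $k$ is even,
$$Z-T=\sum_{(j_1,\dots,j_k)\text{ nonconstant}}\mathbf 1[h(j_1)=\dots=h(j_k)]\prod_i\sigma_{j_i}\bar x_i[j_i].$$
In an expectation, only terms in which every index occurs an even number of times survive.

We have $\|\bar x_i\|_r^r\le\delta^{-(p-r)_+}$. Consider a fixed pattern of equalities with $t\ge2$ distinct indices, of even multiplicities $r_1,\dots,r_t$, all required to share a bucket. By Hölder's inequality, its terms have total absolute expectation at most
$$B^{1-t}\prod_i\delta^{-(p-r_i)_+}\le\epsilon^E,\qquad E=\beta(t-1)-\lambda\sum_i(p-r_i)_+.$$

If some $r_i\ge p$, then $E\ge(t-1)(\beta-\rho)\ge1+\kappa$. Otherwise let $K=\sum_ir_i$. Since $t\le K/2$ and $\beta\le\lambda p$,
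$$E=(\beta-\lambda p)t-\beta+\lambda K\ge(\beta-\rho)K/2-\beta.$$
By the definition of $\beta$, this is at least $1$ for $K=k$ and at least $3$ for $K=2k$.

The case $K=k$ bounds the bias. In the second moment, two tuples that share an index must lie in one bucket, so the case $K=2k$ applies. Pairs of disjoint tuples factorize and contribute $O(\epsilon^2)$. $\square$

**Lemma 7.** *With probability at least $1-1/n$, Definition 3 gives an $O(\epsilon)$-compression. Its length can be taken to be $O(\epsilon^{-\beta-1}\log n)$ for $p\le k/2$, and $O(\epsilon^{-\beta-1}\log n/\log(1/\epsilon))$ for $p>k/2$.*

*Proof.* First we bound the effect of thresholding one argument. If $p\le k-1$, Hölder's inequality on the other arguments bounds it by $\delta=\epsilon$. If $p>k-1$, each removed entry satisfies $|t|\le\delta^{k-p}|t|^{p-k+1}$, and Hölder's inequality gives the bound $\delta^{k-p}=\epsilon$. So $T$ is within $k\epsilon$ of the true value.

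Apply Lemma 6 with all arguments equal. Since $|T|\le1$, a given vector is discarded in a block with probability $O(\epsilon^{1+\kappa})$.

Let $Z'=\langle g(x_1)\cdots g(x_k)\rangle$. It equals $Z$ unless some vector is discarded, and then it is zero. By Hölder's inequality, Lemma 6 and Cauchy–Schwarz,
$$|Z'|\le2,\qquad\mathbb E(Z'-T)^2=O(\epsilon^{1+\kappa}),\qquad|\mathbb EZ'-T|=O(\epsilon).$$
By Fact 1, the average of $s$ copies deviates from its mean by more than $\epsilon$ with probability at most $2\exp(-cs\epsilon\ln(1+c\epsilon^{-\kappa}))$. Choose $s$ to make this at most $n^{-k-1}$, and take a union bound. The length is $sB$. $\square$

### 5.2 The case $p=k$

We prove a more general statement. Let $p\ge2$, and let $F\in C^2(\mathbb R^k)$ satisfy $F(ca)=c^pF(a)$ for $c\ge0$. Constants in this subsection may depend on $F$. Theorem 2 uses $F(a)=a_1\cdots a_k$, and Remark 2 uses $F(a_1,a_2)=|a_1-a_2|^p$.

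Fix a smooth function $w\ge0$, supported in $[0,1]$, with $\int w^p=1$. For $L\ge1$ define
$$\Phi_t(a)=a\,w\big((t+\ln|a|)/L\big),\qquad\Phi_t(0)=0,$$
and apply $\Phi_t$ to vectors coordinatewise.

**Lemma 8.** *For $a\in\mathbb R^k$, we have $\frac1L\int_{\mathbb R}F(\Phi_t(a))\,dt=F(a)+O(\|a\|_\infty^p/L^2)$.*

*Proof.* By homogeneity and a shift of $t$, assume $\|a\|_\infty=1$. Put $t=Lu$ and $b_i=a_i\ln|a_i|$, with $0\ln0=0$. Both $|b_i|$ and $|a_i|\ln^2|a_i|$ are bounded. So, uniformly in $u$,
$$\Phi_{Lu}(a)=w(u)a+L^{-1}w'(u)b+O(L^{-2}).$$
Taylor's formula and homogeneity give
$$F(\Phi_{Lu}(a))=w(u)^pF(a)+L^{-1}w(u)^{p-1}w'(u)\,\nabla F(a)\cdot b+O(L^{-2}).$$
The left side and both main terms vanish outside a union of at most $k$ unit intervals. Integrate over this union and use $\int w^{p-1}w'=0$. $\square$

**Lemma 9.** *There is an oblivious map $f$ from the unit ball of $\ell_p^d$ into dimension $e^{O(1/\sqrt\epsilon)}\log n$ such that, with probability at least $1-1/n$, all $x_1,\dots,x_k$ in a given $n$-point set satisfy*
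$$\Big|\sum_bF\big(f(x_1)[b],\dots,f(x_k)[b]\big)-\sum_jF\big(x_1[j],\dots,x_k[j]\big)\Big|=O(\epsilon).$$

*Proof.* Put $L=\epsilon^{-1/2}$ and $\eta=\epsilon e^{-pL}$. Draw a Poisson process on $[d]\times[0,\infty)$ with intensity $\eta e^{-pt}dt$ on each half-line.

Call a point $(j,t)$ *active* for $x$ if $\Phi_t(x[j])\ne0$. This requires $1\le e^t|x[j]|\le e^L$, so the expected number of active points is at most $\eta\|x\|_p^p\le\eta$. If exactly one point $(j,t)$ is active, put $y(x)=e^t\Phi_t(x[j])$. Otherwise put $y(x)=0$. Always $|y(x)|=O(e^L)$.

Fix a tuple, and write $v_j=(x_1[j],\dots,x_k[j])$. Let $\mu\le k\eta$ be the expected number of points active for some $x_i$. We compute $\mathbb EF(y(x_1),\dots,y(x_k))$ by the number of such points.

- If there is none, the value is zero.
- The event that there is exactly one contributes $e^{-\mu}\eta\sum_j\int F(\Phi_t(v_j))\,dt$.
- The event that there are more has probability at most $\mu^2$ and contributes $O(\mu^2e^{pL})$.

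Replacing $e^{-\mu}$ by $1$ also costs $O(\mu^2e^{pL})$. Lemma 8 and $\sum_j\|v_j\|_\infty^p\le k$ now give
$$\frac1{\eta L}\,\mathbb EF(y(x_1),\dots,y(x_k))=\sum_jF(v_j)+O(\epsilon).$$
The normalized random variable is bounded by $e^{O(L)}$. Let $f$ consist of $N=e^{O(L)}\log n$ independent copies of $y$, scaled by $(\eta LN)^{-1/p}$. Fact 1 and a union bound finish the proof. $\square$

## 6 Lower bounds on the compression length

### 6.1 A bound for every order

**Lemma 10.** *For $k\ge2$ and $n\ge\epsilon^{-4p}$, we have $N_{k,p}(n,\epsilon)=\Omega(\epsilon^{-p}\log n)$, even if complex coordinates are allowed.*

*Proof.* Put $m=\lfloor(8\epsilon)^{-p}\rfloor\le n^{1/4}$, $D=\lfloor\sqrt n\rfloor$ and $n'=n-D$. Suppose length $N$ always suffices, and let $r=2N$. We may assume $r<D$, since otherwise the bound holds.

Take any sequence $S_1,\dots,S_{n'}$ of $m$-subsets of $[D]$. Compress $e_1,\dots,e_D$ together with the vectors $x_i=m^{-1/p}\mathbf 1_{S_i}$. The matrix
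$$A_{ij}=m^{1/p}\operatorname{Re}\langle f(x_i)f(e_j)\cdots f(e_j)\rangle$$
has rank at most $r$. Its $i$-th row is within $1/8$ of $\mathbf 1_{S_i}$ in the maximum norm.

Among the rows, choose a basis of the row space of maximum volume. By Cramer's rule, every row is a combination of the basis with coefficients in $[-1,1]$. Round the basis entries to multiples of $1/(4r)$, and let $W$ be the span of the rounded rows. Every $\mathbf 1_{S_i}$ is within $1/4$ of $W$, and there are at most $(7r)^{rD}$ possible spaces $W$.

For a fixed $W$, the approximants of distinct sets have norm at most $5/4$ and mutual distance at least $1/2$. By Fact 3 there are at most $6^r$ of them. Hence
$$\binom Dm^{n'}\le(7r)^{rD}\,6^{rn'}.$$
Since $D\log(7r)=O(n')$, we get $r=\Omega(m\log(D/m))=\Omega(m\log n)$. $\square$

### 6.2 Tighter bounds for even orders

Let $k\ge4$ be even.

**Some intuition.** The vectors $\mu_j=f(e_j)^k$ are now nonnegative, have mass close to $1$, and are almost disjoint. When there are many of them, most must be spread over many small entries. A small configuration of spread vectors then forces a large dimension.

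**Definition 4.** A *$\Lambda$-gadget* is a finite subset $G$ of the unit ball of some $\ell_p^M$, containing $e_1,\dots,e_M$, with the following property. Let $f:G\to\mathbb R^N$ be an $\epsilon$-compression and let $\nu>0$. If, for every $j$, the entries of $\mu_j$ exceeding $\nu$ sum to at most $4\epsilon$, then $N\nu\ge\Lambda$.

**Lemma 11.** *If $G$ is a $\Lambda$-gadget, $\Lambda\ge1$ and $\sqrt n\ge\max\{2|G|,7\Lambda/\epsilon\}$, then*
$$N_{k,p}(n,\epsilon)=\Omega\Big(\frac{\Lambda\log n}{\epsilon\log(\Lambda/\epsilon)}\Big).$$

*Proof.* Put $m=\lfloor\ln n/(2\ln(7\Lambda/\epsilon))\rfloor\ge1$. Take $\lfloor n/|G|\rfloor>\sqrt n$ copies of $G$ on disjoint coordinates. Suppose their union has an $\epsilon$-compression with $N<\Lambda m/(4\epsilon)$. By padding, assume $N\ge m$. For $i\ne j$,
$$\sum_b\min\{\mu_i[b],\mu_j[b]\}\le\sum_bf(e_i)[b]^2f(e_j)[b]^{k-2}\le\epsilon.\tag{4}$$

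Call $j$ *bad* if some $m$ entries of $\mu_j$ sum to more than $4\epsilon$. Restrict such a $\mu_j$ to those positions, and scale it down to mass $4\epsilon$. By (4), the resulting vectors have mutual $\ell_1$ distance at least $6\epsilon$. By Fact 3, the number of bad indices is at most
$$\binom Nm(7/3)^m\le(7N/m)^m\le\sqrt n.$$

So some copy has no bad index. In that copy each $\mu_j$ has fewer than $m$ entries exceeding $\nu=4\epsilon/m$, and they sum to at most $4\epsilon$. The gadget property gives $N\ge\Lambda m/(4\epsilon)$, a contradiction. $\square$

**Lemma 12.** *For $k/2<p\le k-1$ there is a gadget of size $O(\epsilon^{-p})$ with $\Lambda=\Theta(\epsilon^{1-k(p-1)/(k-2)})$.*

*Proof.* Let $M$ be the largest power of two with $\delta:=M^{-1/p}\ge2\epsilon$. Let $H$ be an $M\times M$ Hadamard matrix. The gadget consists of the $e_j$ and the rows $x_a$ of $\delta H$.

Given $f$ and $\nu$ as in Definition 4, put $w_a=\sum_jH_{aj}f(e_j)^{k-1}$. Then
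$$\sum_bf(x_a)[b]\,w_a[b]\ge M(\delta-\epsilon)\ge M\delta/2,\qquad\|f(x_a)\|_k^k\le\delta^{k-p}+\epsilon\le2\delta.$$
With $q=k/(k-1)$, Hölder's inequality gives $\|w_a\|_q^q\ge M^q\delta/4$.

On the other hand, the columns of $H$ are orthogonal and $q<2$. By Jensen's inequality and the subadditivity of $t^{q/2}$,
$$\frac1M\sum_a|w_a[b]|^q\le\Big(\sum_j\mu_j[b]^{2/q}\Big)^{q/2}\le\sum_{j:\,\mu_j[b]>\nu}\mu_j[b]+\nu^{1-q/2}\Big(\sum_j\mu_j[b]\Big)^{q/2}.$$
Sum over $b$, using concavity and $\|\mu_j\|_1\le2$:
$$M^q\delta/4\le4\epsilon M+(N\nu)^{1-q/2}(2M)^{q/2}.$$
For small $\epsilon$, the term $4\epsilon M$ is at most half the left side. Hence
$$N\nu=\Omega\big(M^{k/(k-2)}\delta^{2(k-1)/(k-2)}\big).$$
Substituting $\delta=\Theta(\epsilon)$ and $M=\delta^{-p}$ proves the lemma. $\square$

**Lemma 13.** *There is a gadget of size less than $2^{L+1}$ with $\Lambda=2^{L-1}$, where $2^L=\Theta(\epsilon^{-p/(k-p)})$ if $p<k$, and $L=\Theta(\epsilon^{-1/2})$ if $p=k$.*

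*Proof.* Take a complete binary tree whose leaves are the $2^L$ coordinates. A node $u$ of height $\ell$ with leaf set $I_u$ contributes the vector $x_u=2^{-\ell/p}\mathbf 1_{I_u}$. Given $f$, put
$$y_u=2^{\ell(1/p-1/k)}f(x_u),\qquad\mu_u=y_u^k,\qquad\epsilon_\ell=2^{\ell(k-p)/p}\epsilon.$$
Thus $y_u$ stands for $\hat x_u=2^{-\ell/k}\mathbf 1_{I_u}$, which has unit $\ell_k$ norm. Products among nodes of height at most $\ell$ are preserved up to $\epsilon_\ell$. Our choice of $L$ will ensure $\epsilon_L\le1$.

Let $u$ have height $\ell$ and children $v,w$. Then $\hat x_u=2^{-1/k}(\hat x_v+\hat x_w)$, and the children have disjoint supports. Put $z=2^{-1/k}(y_v+y_w)$. Let $(\alpha,\beta)$ be any of the four pairs
$$(y_u-z,\ y_u),\qquad(y_u-z,\ z),\qquad(y_v,\ y_w),\qquad(y_w,\ y_v).$$
By multilinearity, $\sum_b\alpha[b]^2\beta[b]^{k-2}=O(\epsilon_\ell)$, since the corresponding original product is zero. Likewise $\sum_b\beta[b]^k=O(1)$. All summands are nonnegative, so Cauchy–Schwarz gives
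$$\sum_b|\alpha[b]|\,|\beta[b]|^{k-1}=O(\sqrt{\epsilon_\ell}).$$
The first two pairs bound $\|y_u^k-z^k\|_1$, by the mean value theorem. The last two bound the mixed terms in the binomial expansion of $z^k$. Together with the argument for (4), this gives
$$\big\|\mu_u-\tfrac12(\mu_v+\mu_w)\big\|_1=O(\sqrt{\epsilon_\ell}),\qquad\sum_b\min\{\mu_v[b],\mu_w[b]\}\le\epsilon_\ell.\tag{5}$$

Define $\Gamma_\tau(\mu)=\sum_b\min\{\mu[b],\tau\}$, which is $1$-Lipschitz in $\ell_1$. For $a,a'\ge0$,
$$2\min\{(a+a')/2,\tau\}\ge\min\{a,2\tau\}+\min\{a',2\tau\}-\min\{a,a'\}.$$
So (5) yields, for a constant $C\ge1$,
$$\Gamma_\tau(\mu_u)\ge\tfrac12\big(\Gamma_{2\tau}(\mu_v)+\Gamma_{2\tau}(\mu_w)\big)-C\sqrt{\epsilon_\ell}.\tag{6}$$

Let $L$ be maximal subject to $C\sum_{\ell=1}^L\sqrt{\epsilon_\ell}\le1/4$. This $L$ has the stated size. Under the hypothesis of Definition 4, every leaf satisfies $\Gamma_\nu(\mu_j)\ge1-5\epsilon\ge3/4$. Iterating (6) from the root gives
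$$N\nu2^{-L}\ge\Gamma_{\nu2^{-L}}(\mu_{\rm root})\ge\tfrac34-\tfrac14.\qquad\square$$

**Proof of Theorem 2.** For odd $k$, the upper bound is Theorem 1 when $p=2$ and Lemma 5 when $p>2$. For even $k$, it is Lemma 7 with (3) when $p<k$, and Lemma 9 when $p=k$.

Lemma 10 gives the lower bound in the first row. Lemmas 11 and 12 give it in the second row. Lemmas 11 and 13 give it in the last two rows. $\square$

## 7 Conclusion and open questions

For Euclidean data, preserving inner products of all orders costs only a constant factor more than preserving ordinary inner products. For stronger norms, Theorem 2 gives the optimal length up to constant factors, except at even $p=k$, where it is determined up to the constant in the exponent.

Finding that constant remains open, as do the range $1\le p<2$ and the best dependence on $k$ when $p>2$. Our schemes use fully independent random choices. It would be useful to obtain the same lengths from a short random seed.
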